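# Correlated Random Coefficient Panels without a Highest-Order Interaction over Time: Identification and Root-n Estimation with Any Number of Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear panel model with $T\ge2$ periods, unrestricted fixed effects, and $p$ continuous regressors whose slopes are correlated with the regressor history. We impose two restrictions. The conditional mean of the slopes has no interaction involving all $T$ periods, and changes in the intercept are mean independent of the regressors of one period given those of the others. On a connected open support, the conditional mean of the slopes is then identified up to an explicit space of dimension $\binom pT$. This ambiguity disappears if $p<T$ or if the periods enter symmetrically. Neither instruments nor stayers are used. Suppose further that the regressors have Gaussian-type tails, or a density bounded above and away from zero on a bounded product set. Then every identified average partial effect is a weighted mean of outcome changes with square integrable weights. Under a smoothness condition, penalized least squares estimates it at the root-$n$ rate for every fixed $T$ and $p$. With independent standard normal regressors, allowing interactions among $k$ periods costs a variance factor of exact order $p^k$.

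## 1. Introduction

Panel data allow every unit to have its own slopes, and allow these slopes to be correlated with the regressors. The usual price is at least one period per slope. Many empirical panels have two or three waves and several treatments, and cannot pay it.

Consider the model

$$Y_{it}=\alpha_{it}+X_{it}'\beta_i,\qquad t=1,\dots,T, \tag{1}$$

where $T\ge2$ and $X_{it}\in\mathbb R^p$. The intercept $\alpha_{it}$ collects the fixed effect, the time effect and the shock. The target is the Average Partial Effect (APE), $\beta=E[\beta_i]$. With $X_i=(X_{i1},\dots,X_{iT})$, let

$$b(x)=E[\beta_i\mid X_i=x],\qquad a_t(x)=E[\alpha_{it}-\alpha_{i1}\mid X_i=x].$$

The vector $\Delta Y_i=(Y_{it}-Y_{i1})_{t=2}^T$ has conditional mean $m=(m_2,\dots,m_T)'$, where

$$m_t(x)=a_t(x)+(x_t-x_1)'b(x). \tag{2}$$

When $b$ is unrestricted and $a$ is constant, there are three regimes.

- If $T>p+1$, Chamberlain (1992) obtains root-$n$ estimation under a moment condition on the inverse of the within variation.
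- If $T=p+1$, Graham and Powell (2012) identify the model through units with singular or nearly singular within variation, known as stayers, and show that the information bound is singular. Sasaki and Ura (2021), Pesaran and Yang (2023) and Chen, Jin and Ren (2026) refine this approach. In the benchmark design the rate remains slower than root-$n$.
- If $T\le p$, the APE is not identified.

Centorrino, Ullah and Xue (2019) ask whether a nonparametric restriction on $b$ can deliver identification and root-$n$ estimation from two periods, with several regressors and no instruments. They take $b$ to be additive *across regressors*, in the changes $X_{i2}-X_{i1}$ (see also Lee, Mammen and Park, 2012). With one regressor this leaves an arbitrary function of the change, as in the irregular case of Graham and Powell.

We instead place the additive structure *across periods*, and in its weakest form. The analysis of variance of $b$ has one term for each subset of the periods. We remove only the term that involves all of them, so that

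$$b(x)=g_1(x_{-1})+\dots+g_T(x_{-T}) \tag{3}$$

for arbitrary functions $g_t$. Dependence on the $p$ regressors within a period is unrestricted. We also allow an endogenous intercept: $a$ may be any function of $x_1,\dots,x_{T-1}$.

Once this single term is removed, the order condition, the irregularity and the need for stayers disappear, apart from a finite-dimensional ambiguity that we describe exactly.

1. For continuous regressors on a connected open support, $a$ is identified, and $b$ is identified up to a space of dimension $\binom pT$. This space is eliminated if $p<T$, if $b$ is symmetric in the periods, or if one more interaction is removed (Theorem 2.1). The same restrictions on higher cumulants, with conditionally independent shocks, identify all moments of the slopes (Theorem 2.2).
2. Under product measures, $b$ is a Lipschitz function of $m$ in mean square, modulo that space (Theorem 3.1). This inequality is our main result, and it requires no smoothness.
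3. For bounded product designs and designs with Gaussian-type tails, every identified linear combination of $\beta$ has square integrable weights (Theorem 3.2). If $(a,b)$ is sufficiently smooth, it has a root-$n$ asymptotically normal estimator (Theorem 3.3).
4. With independent standard normal regressors, interactions among $k\le T-1$ periods cost a variance factor of exact order $p^k$. No estimator can avoid this factor (Theorem 4.1).

Other ways to handle more slopes than periods use different restrictions. Botosaru and Powell (2026b) take the conditional moments of the coefficients to be constant, linear in known functions, or constant given a control variable. The linear specifications of Mundlak (1978) and Chamberlain (1982), applied to the slopes, are special cases of (3). The index restrictions of Altonji and Matzkin (2005) and Bester and Hansen (2009) are not nested with it.

For a scalar continuous treatment, de Chaisemartin et al. (2022) obtain root-$n$ estimators using stayers. Without stayers, de Chaisemartin, D'Haultfœuille and Vazquez-Bare (2024) use near-stayers or a parametric model. Arellano and Bonhomme (2012) and Botosaru and Powell (2026a) identify distributions when there are at least as many periods as correlated coefficients.

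Several ideas come from other fields. Excluding the highest-order interaction is a classical device in capture–recapture analysis (Fienberg, 1972). For $T=2$, the equation $(x_2-x_1)'b(x)=0$ describes the infinitesimal motions of a complete bipartite bar framework, and our condition on quadratic forms corresponds to the quadric criterion of Bolker and Roth (1980) and Whiteley (1984). Theorem 3.1 is a $T$-point relative of nonlocal Korn inequalities (Mengesha and Du, 2014). Determinantal solutions such as (4) below also occur in the theory of functional identities (Brešar and Špenko, 2014).

Section 2 treats identification and Section 3 estimation. Section 4 studies a Gaussian design, and Section 5 concludes. Proofs are in the Appendix.

**Notations.** We write $[T]=\{1,\dots,T\}$, and $x_{-t}$ for $x=(x_1,\dots,x_T)$ without $x_t$. The symbol $|\cdot|$ denotes the entrywise Euclidean norm of a vector, matrix or tensor, and the cardinality of a set. A function has *order $k$* if it is almost everywhere a finite sum of measurable functions, each depending on at most $k$ of the vectors $x_t$. Thus (3) says that $b$ has order $T-1$. Sample means are written $E_n$. A quantity is *identified* if it takes the same value in all structures that satisfy the maintained assumptions and generate the same law of $(Y_i,X_i)$.

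## 2. Identification

We first exhibit changes in the slopes that the data cannot detect. Let $\omega$ be an alternating $T$-linear form on $\mathbb R^p$, and define $b_\omega:\mathbb R^{Tp}\to\mathbb R^p$ by

$$v'b_\omega(x)=\sum_{t=1}^T\omega(x_1,\dots,x_{t-1},v,x_{t+1},\dots,x_T)=\omega(v,x_2-x_1,\dots,x_T-x_1). \tag{4}$$

Both expressions are the derivative of $\omega(x_1+\epsilon v,\dots,x_T+\epsilon v)$ at $\epsilon=0$. The function $b_\omega$ has order $T-1$, and it changes sign when two periods are exchanged. Moreover,

$$x_t'b_\omega(x)=\omega(x_1,\dots,x_T)\quad\text{for every }t. \tag{5}$$

The fixed effect therefore absorbs the addition of $b_\omega(X_i)$ to $\beta_i$. These functions form a space of dimension $\binom pT$. We shall show that, under the following assumption, there is no other ambiguity.

**Assumption 2.1.**

(i) $X_i$ has a density $f$ that is locally bounded away from zero on a connected open set $\mathcal X$ and vanishes outside it. All moments of $X_i$ are finite, and $E|\beta_i|^2+E|\Delta Y_i|^2<\infty$.

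(ii) The function $a$ does not depend on $x_T$.

(iii) The function $b$ has order $T-1$.

The set $\mathcal X$ may lie far from every path with $x_s=x_t$, so near-stayers need not exist. Part (ii) is weaker than strict exogeneity with common time effects, under which $a$ is constant. Any given period could play the role of period $T$. The level $E[\alpha_{i1}\mid X_i]$ is never restricted.

The next result shows that neither (ii) nor (iii) can be dropped.

**Proposition 2.1.** *Let Assumption 2.1(i) hold and let $c\ne0$.*

*(i) If part (ii) is relaxed so that $a$ may also contain a term linear in $x_T$, then $c'\beta$ is not identified.*

*(ii) If $p\ge T$ and part (iii) is dropped, then $c'\beta$ is not identified, even if $b$ is known to be symmetric in the periods.*

For point identification of all of $b$ we add one of three conditions.

**Assumption 2.2.** One of the following is maintained.

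(a) $p<T$.

(b) $\mathcal X$ and $b$ are invariant under permutations of the periods.

(c) For a given period $\tau$, $b$ is a sum of functions each of which omits some period other than $\tau$.

Condition (c) removes the interaction among the $T-1$ periods other than $\tau$. It holds whenever $b$ has order $T-2$.

**Theorem 2.1.** *Under Assumption 2.1, $a$ is identified, and the identified set for $b$ is $\{b+b_\omega:\omega\text{ alternating}\}$. The combination $c'\beta$ is identified if and only if*

$$c\wedge E\big[(X_{i2}-X_{i1})\wedge\dots\wedge(X_{iT}-X_{i1})\big]=0, \tag{6}$$

*where $\wedge$ is the exterior product. If Assumption 2.2 also holds, then $b$ and $\beta$ are identified.*

**Example 1 (Two periods).** Here

$$m(x)=a(x_1)+(x_2-x_1)'\{u(x_1)+v(x_2)\}.$$

Suppose that $m=0$ and, for illustration, that $u$ and $v$ are smooth. Cross-differentiation gives $\partial_ju_l(x_1)=\partial_lv_j(x_2)$. Both sides must be constant, so $b=A'x_1+Ax_2+d$ for a matrix $A$ and a vector $d$. Then $x_2'Ax_2+d'x_2$ is constant. Hence $d=0$, $A$ is skew-symmetric, and $b=A(x_2-x_1)$.

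With one regressor, everything is identified. With several, (6) identifies the APE in the direction of $E[X_{i2}-X_{i1}]$, and all of $\beta$ if this mean is zero. On a symmetric support, the nonparametric Mundlak specification $b(x)=u(x_1)+u(x_2)$ is fully identified for every $p$.

**Example 2 (Selection on changes).** If $T\ge3$, every function $b(x)=\sum_{t\ge2}u_t(x_{t-1},x_t)$ satisfies Assumption 2.2(c) with $\tau=2$. This covers sums of arbitrary functions of consecutive changes, with no additivity across regressors.

The distribution of the slopes can be treated in the same way. Let $K_j(x)$ be the $j$-th cumulant tensor of $\beta_i$ given $X_i=x$.

**Theorem 2.2.** *Let Assumption 2.1(i) hold. Suppose that $\beta_i$ and $(\alpha_{it}-\alpha_{i1})_{t\ge2}$ have finite moments of all orders and are independent given $X_i$, and that the conditional law of the latter does not depend on $X_{iT}$. Suppose that every $K_j$ has order $T-1$ and satisfies Assumption 2.2 in place of $b$. Then every $K_j$ is identified. So is the conditional law of $\beta_i$ given $X_i$, whenever it is determined by its moments.*

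For example, let $\mathcal X$ be symmetric and $\beta_i=\epsilon_{i0}+\sum_t\psi(X_{it},\epsilon_{it})$, with $\psi$ unknown. The restrictions on $K_j$ hold if $X_i,\epsilon_{i0},\dots,\epsilon_{iT}$ are independent and $\epsilon_{i1},\dots,\epsilon_{iT}$ have the same law. Two periods then suffice for any number of slopes.

## 3. Estimation

### 3.1 A stability inequality

Example 1 recovers $b$ by differentiating a regression function, which suggests an ill-posed problem. In fact the problem is well posed.

Let $\mu=\mu_1\otimes\dots\otimes\mu_T$ be a product of probability measures on $\mathbb R^p$ with finite sixth moments. Let $\bar x_t$ be the mean of $\mu_t$, and put $\xi_t=x_t-\bar x_t$. Suppose that $\kappa\ge2$ satisfies

$$\begin{gathered}\kappa^{-1}(|A|^2+|v|^2)\le \operatorname{Var}_\mu(\xi_t'A\xi_t+v'\xi_t)\le\kappa(|A|^2+|v|^2),\\ E_\mu[|\xi_t|^2g(\xi_t)^2]\le\kappa p\,E_\mu[g(\xi_t)^2],\qquad |\bar x_t-\bar x_s|\le\kappa,\end{gathered} \tag{7}$$

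for all $s,t$, all symmetric $A$, all $v$, and all polynomials $g$ of degree at most two. Such a $\kappa$ exists whenever no $\mu_t$ is concentrated on the zero set of a nonzero polynomial of degree at most two.

**Theorem 3.1.** *Let (7) hold. Let $b\in L^2(\mu)$ have order $k\le T-1$, let $a$ be a measurable function of $x_{-T}$, and define $m$ by (2). Then*

$$\min_\omega\|b-b_\omega\|^2_{L^2(\mu)}\le\kappa^{C_T}\,p^{k}\,\|m\|^2_{L^2(\mu)},$$

*where $C_T$ depends only on $T$. If $k\le T-2$, the bound holds with $\omega=0$.*

Without the restriction on the order, no such inequality holds, even for $T=2$ and $p=1$. On the unit square, a function $b$ concentrated near the diagonal makes $\|m\|/\|b\|$ arbitrarily small. This is the source of the irregularity found by Graham and Powell.

The measure $\mu$ is only a reference measure. The regressors may be serially dependent.

**Assumption 3.1.** One of the following holds.

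(i) $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_T$ is bounded, and $f$ is bounded above and away from zero on it.

(ii) $\mathcal X=\mathbb R^{Tp}$, and $C^{-1}e^{-\phi(x)}\le f(x)\le Ce^{-\gamma\phi(x)}$ for a positive definite quadratic form $\phi$ and constants $C$ and $\gamma>1/2$.

In (i) the sets $\mathcal X_t$ may be disjoint. Part (ii) covers every nondegenerate Gaussian law.

Fix $q\ge1$ and let $\rho(x)=(1+|x|)^{-q}$. Let $\Theta$ be the linear space of pairs $\theta=(a,b)$ that satisfy the maintained restrictions and have $E|b(X_i)|^2+E|m_\theta(X_i)|^2<\infty$, with $m_\theta$ given by (2).

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, together with either (6) or Assumption 2.2. There is a function $w:\mathcal X\to\mathbb R^{T-1}$ with $E|w(X_i)|^2<\infty$ such that*

$$E[c'b(X_i)]=E[\rho(X_i)w(X_i)'m_\theta(X_i)]\quad\text{for all }\theta\in\Theta. \tag{8}$$

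*In particular, $c'\beta=E[\rho(X_i)w(X_i)'\Delta Y_i]$.*

The weights depend on the data only through the law of $X_i$. If that law is known, the sample analogue is unbiased and root-$n$ consistent whenever its variance is finite, with no smoothness condition.

**Remark 1 (Misspecification).** Suppose that the true pair is $(a,b+r)$ with $(a,b)\in\Theta$. The bias of the weighted mean is

$$E\Big[\Big(\rho(X_i)\sum_{t\ge2}w_t(X_i)(X_{it}-X_{i1})-c\Big)'r(X_i)\Big].$$

This is at most a constant times $(E|r(X_i)|^2)^{1/2}$. The bias is thus at most proportional to the omitted interaction.

### 3.2 A penalized least squares estimator

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent and identically distributed, and let the law of $X_i$ be unknown.

**Assumption 3.2.**

(i) The true pair $\theta_0$ belongs to a separable Hilbert space $\mathcal H\subset\Theta$ in which $|a(x)|+|b(x)|\le C(1+|x|)^{q-1}\|\theta\|_{\mathcal H}$ for all $x$ and $\theta$.

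(ii) The error $U_i=\rho(X_i)\{\Delta Y_i-m_{\theta_0}(X_i)\}$ satisfies $E[|U_i|^2\mid X_i]\le C$.

For example, one may take $a$ and the functions $g_t$ in (3) from a Sobolev space of order greater than $(T-1)p/2$. The factor $\rho$ allows for the heteroskedasticity that random slopes generate.

For a fixed $\lambda>0$, define

$$(\hat a,\hat b)=\arg\min_{\theta\in\mathcal H}\ \sum_{i=1}^n\rho(X_i)^2|\Delta Y_i-m_\theta(X_i)|^2+\lambda\|\theta\|_{\mathcal H}^2,\qquad\hat\beta=E_n[\hat b(X_i)]. \tag{9}$$

This is a kernel ridge regression, computed from a linear system of size $n(T-1)$. It uses no trimming and no estimate of $f$. It is linear in the outcomes, so $c'\hat\beta=E_n[\rho(X_i)\hat w_i'\Delta Y_i]$ for weights $\hat w_i$ that depend only on the regressors.

### 3.3 Asymptotic properties

Let $(\bar a,\bar b)$ be the element of smallest norm in $\mathcal H$ with the same regression function as $\theta_0$. Under Assumption 2.2, $\bar b$ is the true $b$. By projection, we may take $w$ in (8) to lie in the mean-square closure of $\{\rho m_\theta:\theta\in\mathcal H\}$. Equation (8) then continues to hold on $\mathcal H$.

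**Theorem 3.3.** *Fix $T\ge2$ and $p\ge1$. Under the conditions of Theorem 3.2 and Assumption 3.2,*

$$\sqrt n\,c'(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\big\{c'\bar b(X_i)-c'\beta+w(X_i)'U_i\big\}+o_P(1)\ \xrightarrow{d}\ N(0,\sigma^2),$$

*where $\sigma^2=\operatorname{Var}(c'\bar b(X_i))+E[(w(X_i)'U_i)^2]$. Let $\tilde\theta=(\tilde a,\tilde b)$ solve (9) with $\lambda=n^{3/4}$, and put $\tilde U_i=\rho(X_i)\{\Delta Y_i-m_{\tilde\theta}(X_i)\}$. Then*

$$E_n\big[(c'\tilde b(X_i)-c'\hat\beta+\hat w_i'\tilde U_i)^2\big]\xrightarrow{P}\sigma^2.$$

The analysis of a ridge estimator with a fixed penalty through its implicit weights follows Hirshberg, Maleki and Zubizarreta (2019). The new ingredient is Theorem 3.2, which shows that square integrable weights exist.

### 3.4 Models with discrete regressors

Under Assumption 2.2(c), the regressors need not be continuous. Suppose that the law of $X_i$ has a density, bounded above and away from zero, with respect to a product of compactly supported measures $\mu_t$ with nonsingular covariance matrices. This allows binary treatments, and powers or products of treatments.

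In this case $\|b\|_{L^2(\mu)}\le C\|m\|_{L^2(\mu)}$ on $\Theta$, as shown at the end of Section A.2. Hence $b$ is identified, the Riesz representation theorem gives (8), and the proof of Theorem 3.3 applies unchanged.

## 4. A Gaussian Design

The number of regressors does not affect the rate, but it does affect the variance. In this section $X_{i1},\dots,X_{iT}$ are independent $N(0,I_p)$ vectors and $|c|=1$. Condition (6) then holds.

Let $V_k$ be the smallest value of $E|w(X_i)|^2$ among weights satisfying $E[w'm_\theta]=E[c'b]$ for all pairs $\theta=(a,b)$ allowed by Assumption 2.1 in which $b$ has order $k$.

**Theorem 4.1.** *Let $1\le k\le T-1$. There is a constant $C$, depending only on $T$, such that for all $p$,*

$$C^{-1}p^k\le V_k\le Cp^k.$$

*Moreover, for every $n$ and every estimator of $c'\beta$, there is a structure under which the absolute error is at least*

$$C^{-1}\min\big\{1,\sqrt{p^k/n}\big\}$$

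*with probability at least $1/4$. In this structure $b$ is symmetric and of order $k$, $E|\beta_i|^2\le1$, and the $\alpha_{it}$ are independent $N(0,1)$ variables, independent of $X_i$.*

In particular, the power of $p$ in Theorem 3.1 cannot be lowered.

**Example 3 (Explicit weights).** For $T=2$ in this design,

$$\beta=E\big[\{X_{i2}-X_{i1}+(X_{i1}'X_{i2})X_{i2}\}\,\Delta Y_i\big].$$

Indeed, the weight $w=c'(x_2-x_1)+(x_1'x_2)c'x_2$ satisfies

$$E[w\mid x_1]=0,\qquad E[w\,(x_2-x_1)\mid x_1]=E[w\,(x_2-x_1)\mid x_2]=c.$$

Its second moment is $p+2$. The fixed effects estimand $E[(X_{i2}-X_{i1})\Delta Y_i]/2$ is biased in the same model. For $p=1$, $a=0$ and $b(x)=x_1^2+x_2^2$, it equals $4$, while $\beta=2$.

## 5. Conclusions

For the designs considered here, the main difficulties of short correlated random coefficient panels come from the interaction among all periods in the conditional mean of the slopes. Without it, only $\binom pT$ constants remain undetermined, and symmetry across periods determines them. Two periods then suffice for any number of regressors, with trends that may depend on the initial treatment.

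The restriction has content, because it extrapolates from some regressor paths to others. It excludes a general nonlinear function of the time average. When $T=2$, it also excludes a general nonlinear function of the change, so it does not nest the specification of Centorrino, Ullah and Xue. Theorem 3.3 is pointwise in the data generating process, and we have not studied the estimator in finite samples.

## References

Altonji, J. and Matzkin, R. (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. *Econometrica*, 73.

Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79.

Bester, C. A. and Hansen, C. (2009). Identification of marginal effects in a nonparametric correlated random effects model. *Journal of Business and Economic Statistics*, 27.

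Bolker, E. and Roth, B. (1980). When is a bipartite graph a rigid framework? *Pacific Journal of Mathematics*, 90.

Botosaru, I. and Powell, J. (2026a). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Botosaru, I. and Powell, J. (2026b). Moments of random coefficients in short panels. arXiv:2608.31085.

Brešar, M. and Špenko, Š. (2014). Functional identities on matrix algebras. arXiv:1403.5454.

Centorrino, S., Ullah, A. and Xue, J. (2019). Semiparametric estimation of correlated random coefficient models without instrumental variables. arXiv:1911.06857.

Chamberlain, G. (1982). Multivariate regression models for panel data. *Journal of Econometrics*, 18.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60.

Chen, Y., Jin, H. and Ren, Y. (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

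de Chaisemartin, C., D'Haultfœuille, X., Pasquier, F., Sow, D. and Vazquez-Bare, G. (2022). Difference-in-differences estimators for treatments continuously distributed at every period. arXiv:2201.06898.

de Chaisemartin, C., D'Haultfœuille, X. and Vazquez-Bare, G. (2024). Difference-in-difference estimators with continuous treatments and no stayers. *AEA Papers and Proceedings*, 114.

Fienberg, S. (1972). The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. *Biometrika*, 59.

Graham, B. and Powell, J. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80.

Hirshberg, D., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

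Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lee, Y. K., Mammen, E. and Park, B. U. (2012). Flexible generalized varying coefficient regression models. *Annals of Statistics*, 40.

Mengesha, T. and Du, Q. (2014). The bond-based peridynamic system with Dirichlet-type volume constraint. *Proceedings of the Royal Society of Edinburgh A*, 144.

Mundlak, Y. (1978). On the pooling of time series and cross section data. *Econometrica*, 46.

Pesaran, M. H. and Yang, L. (2023). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680.

Sasaki, Y. and Ura, T. (2021). Slow movers in panel data. arXiv:2110.12041.

Whiteley, W. (1984). Infinitesimal motions of a bipartite framework. *Pacific Journal of Mathematics*, 110.

## A. Appendix

### A.1 Preamble

For a product measure $\mu$, let $E_t$ denote integration over $x_t$. The Hoeffding (1948) projections are

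$$P_S=\prod_{t\in S}(I-E_t)\prod_{t\notin S}E_t,\qquad S\subset[T].$$

They are defined on $L^1(\mu)$, sum to the identity, and are orthogonal projections on $L^2(\mu)$. We abbreviate $S\cup\{t\}$ to $S+t$ and $S\setminus\{t\}$ to $S-t$.

Suppose that $g\in L^1(\mu)$ is almost everywhere a sum of measurable functions, each omitting some period in $S$. Then, for $\mu\otimes\mu$-almost every $(x,y)$,

$$\sum_{R\subset S}(-1)^{|R|}g(y_R,x_{[T]\setminus R})=0. \tag{10}$$

Integrating over $y$ gives $\prod_{t\in S}(I-E_t)g=0$. In particular, a function of order $k$ has $P_Sg=0$ for $|S|>k$.

We prove Theorem 3.1 first, since Theorem 2.1 uses it.

### A.2 Proof of Theorem 3.1

All norms $\|\cdot\|$ are in $L^2(\mu)$, and $\lesssim$ hides a factor $\kappa^{C}$ with $C$ depending only on $T$. We may assume that $\varepsilon=\|m\|$ is finite. By (7), the covariance matrix $\Sigma_t$ of $\mu_t$ has its eigenvalues in $[\kappa^{-1},\kappa]$. Put

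$$b_S=P_Sb,\qquad b^t=b_{[T]-t},\qquad F_{ts}=(x_t-x_s)'b.$$

By Hölder's inequality, $F_{ts}\in L^{4/3}(\mu)$, and hence $a\in L^{4/3}(\mu)$. With $m_1=a_1=0$, we have $F_{ts}=m_t-m_s-(a_t-a_s)$. Since $a$ omits $x_T$,

$$\|P_SF_{ts}\|\le2\varepsilon\qquad\text{whenever }T\in S. \tag{11}$$

Steps 1 to 3 are needed only when $k=T-1$.

*Step 1: the components $b^t$ are nearly multilinear.* Since $b_{[T]}=0$, the product $x_t'b_S$ can depend on all periods only if $S=[T]-t$. Therefore

$$P_{[T]}F_{ts}=\xi_t'b^t-\xi_s'b^s.$$

Let $L_t$ be the orthogonal projection onto functions of the form $\xi_t'h(x_{-t})$. These projections commute, and $L_s$ fixes $\xi_s'b^s$. By (11), $\|(I-L_s)(\xi_1'b^1)\|\le2\varepsilon$ for every $s$.

The function $L_1\cdots L_T(\xi_1'b^1)$ is a $T$-linear form $\Gamma(\xi_1,\dots,\xi_T)$, and it lies within $2T\varepsilon$ of $\xi_1'b^1$. By (11) again, it lies within $2(T+1)\varepsilon$ of every $\xi_t'b^t$.

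Define the vector $\Gamma^t(\xi_{-t})$ by $\xi_t'\Gamma^t=\Gamma(\xi_1,\dots,\xi_T)$, and let $e^t=b^t-\Gamma^t$. Since $e^t$ omits $x_t$,

$$\|e^t\|\le\sqrt\kappa\,\|\xi_t'e^t\|\lesssim\varepsilon. \tag{12}$$

*Step 2: $\Gamma$ is nearly alternating.* Take two distinct periods, and label them $s,t$ with $t\ne T$. Let $R=[T]-s-t$. Only $b^t$ and $b_R$ contribute to the following projection:

$$P_{[T]-t}F_{ts}=(\bar x_t-\bar x_s)'b^t-(I-E_s)(\xi_s'b^t)-\xi_s'b_R.$$

Let $Q_s$ be the projection, in the variable $x_s$, onto the quadratic polynomials that are orthogonal to all affine functions. By duality and (7),

$$\|Q_s(\xi_s'e)\|\le\sqrt{\kappa p}\,\|e\|$$

for every vector function $e\in L^2(\mu)$. The projection $Q_s$ annihilates functions that are affine in $x_s$. These include $\xi_s'b_R$ and $(\bar x_t-\bar x_s)'\Gamma^t$. Hence

$$Q_s(\xi_s'\Gamma^t)=Q_s\big\{(\bar x_t-\bar x_s)'e^t-\xi_s'e^t-P_{[T]-t}F_{ts}\big\}.$$

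By (11) and (12), the right side has norm $\lesssim\sqrt p\,\varepsilon$.

Let $\Gamma^{(st)}$ be $\Gamma$ with arguments $s$ and $t$ exchanged. Then $\xi_s'\Gamma^t=\xi_s'A(\xi_R)\xi_s$, where the symmetric matrix $A(\xi_R)$ is obtained by inserting $\xi_R$ into $(\Gamma+\Gamma^{(st)})/2$. The lower bound in (7) gives

$$\|Q_s(\xi_s'\Gamma^t)\|^2\ge\kappa^{-1}E_\mu|A(\xi_R)|^2\ge\tfrac14\kappa^{-(T-1)}|\Gamma+\Gamma^{(st)}|^2.$$

Thus $|\Gamma+\Gamma^{(st)}|\lesssim\sqrt p\,\varepsilon$ for every pair $s,t$. Every permutation is a product of fewer than $T$ transpositions. The antisymmetrization $\omega$ of $\Gamma$ therefore satisfies $|\Gamma-\omega|\lesssim\sqrt p\,\varepsilon$.

*Step 3: removal of $b_\omega$.* By (4),

$$\xi_t'P_{[T]-t}b_\omega=\omega(\xi_1,\dots,\xi_T). \tag{13}$$

Replace $b$ by $b-b_\omega$ and $\Gamma$ by $\Gamma-\omega$. This leaves $F_{ts}$ and $e^t$ unchanged. We now have

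$$|\Gamma|\lesssim\sqrt p\,\varepsilon,\qquad\|b^t\|\lesssim\sqrt p\,\varepsilon. \tag{14}$$

*Step 4: the lower components.* Let $|S|\le T-2$. Choose distinct $s,t\notin S$ such that $T\in S+t$. The factors of $P_{S+t}$ for periods other than $s,t$ commute with multiplication by $x_t-x_s$. They map $b$ to $b_S+b_{S+s}+b_{S+t}+b_{S+s+t}$. Multiplying by $\xi_t$ and integrating gives

$$E_t[\xi_tP_{S+t}F_{ts}]=\Sigma_tb_S+E_t[\xi_t(\xi_t+\bar x_t-\bar x_s)'b_{S+t}]-E_sE_t[\xi_t\xi_s'b_{S+s+t}]. \tag{15}$$

For a scalar function $g$ and a vector function $e$, duality and (7) give

$$\|E_t[\xi_tg]\|\le\sqrt\kappa\,\|(I-E_t)g\|,\qquad\|E_t[\xi_t\xi_t'e]\|\le\kappa\sqrt p\,\|e\|,\qquad\|E_sE_t[\xi_t\xi_s'e]\|\le\kappa\sqrt p\,\|e\|.$$

Together with (11) and (15), these yield

$$\|b_S\|\lesssim\varepsilon+\sqrt p\,\big(\|b_{S+t}\|+\|b_{S+s+t}\|\big). \tag{16}$$

If $k\le T-2$, downward induction from $|S|=k$ gives

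$$\|b_S\|\lesssim p^{(k-|S|)/2}\varepsilon. \tag{17}$$

Now let $k=T-1$, and first take $|S|=T-2$. Then $b_{S+s+t}=0$ and $b_{S+t}=\Gamma^s+e^s$. The function $\xi_t'\Gamma^s$ is a quadratic form in $\xi_t$, so the upper variance bound in (7) gives

$$\|E_t[\xi_t\xi_t'\Gamma^s]\|\le\sqrt\kappa\,\|(I-E_t)(\xi_t'\Gamma^s)\|\lesssim|\Gamma|.$$

Using this, (12) and (14) in (15), we obtain $\|b_S\|\lesssim\sqrt p\,\varepsilon$. From here, (14) and (16) give (17) for all $|S|\le T-2$. Summing over $S$ proves the theorem. ∎

*The case of Section 3.4.* The lower bound in (7) with $A\ne0$ was used only in Step 2. Under Assumption 2.2(c), $b^\tau=0$, so (12) gives $|\Gamma|\lesssim\|\Gamma^\tau\|\lesssim\varepsilon$. Thus (14) holds without Steps 2 and 3, and Step 4 gives $\|b\|\le C\|m\|$.

### A.3 Proof of Proposition 2.1 and Theorem 2.1

For part (i) of the proposition, replace $(\alpha_{it},\beta_i)$ by $(\alpha_{it}-X_{it}'c,\ \beta_i+c)$. The outcomes are unchanged, and $a_t$ changes by a linear function.

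For part (ii), let $\Pi(x)$ be the projection onto the orthogonal complement of the span of the vectors $x_t-x_1$. It is symmetric in the periods. Replace $(\alpha_{it},\beta_i)$ by

$$\big(\alpha_{it}-X_{i1}'\Pi(X_i)c,\ \ \beta_i+\Pi(X_i)c\big).$$

The outcomes and $a$ are unchanged, while $c'\beta$ increases by $E|\Pi(X_i)c|^2$. This is positive, because $T-1<p$ and $X_i$ has a density.

For the theorem, let $(a,b)$ be the difference between the pairs of two observationally equivalent structures, so that $m=0$. On any open cube whose closure lies in $\mathcal X$, the function $b$ is square integrable. Theorem 3.1, with $\mu$ uniform on the cube, shows that $b=b_\omega$ there for some $\omega$.

The polynomials $b_\omega$ attached to overlapping cubes coincide. Since $\mathcal X$ is connected, one $\omega$ works throughout $\mathcal X$. By (2) and (5), $a=0$.

Conversely, replacing $(\alpha_{it},\beta_i)$ by $(\alpha_{it}-\omega(X_{i1},\dots,X_{iT}),\ \beta_i+b_\omega(X_i))$ preserves the data and Assumption 2.1. So $c'\beta$ is identified if and only if $E[c'b_\omega(X_i)]=0$ for all $\omega$. By (4), this is (6).

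Finally, each case of Assumption 2.2 forces $\omega=0$. In case (a), there is no nonzero alternating form. In case (b), $b_\omega$ is both symmetric and alternating in the periods. In case (c), $P_{[T]-\tau}b_\omega=0$ on a cube, and (13) applies. ∎

### A.4 Proof of Theorem 2.2

Fix $j\ge1$, and let $K$ be the difference between the $j$-th cumulant tensors of two observationally equivalent structures. It is locally integrable on $\mathcal X$. Write $K[v]=K(v,\dots,v)$.

If $\sum_th_t=0$, conditional independence shows that the $j$-th conditional cumulant of $\sum_th_tY_{it}$ equals $K_j(x)[\sum_th_tx_t]$ plus a function of $x_{-T}$. Hence

$$K(x)\Big[\sum_th_tx_t\Big]\quad\text{does not depend on }x_T. \tag{18}$$

*Step 1: $K$ is a polynomial.* We use distributional derivatives on a cube whose closure lies in $\mathcal X$. Let $\partial_S$ denote any product of first-order partial derivatives with one factor for each period in $S$. Put $F_{ts}=K[x_t-x_s]$. We show by downward induction on $|S|$ that every $\partial_SK$ is a polynomial. By Section A.1, $\partial_{[T]}K=0$.

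Let $S=[T]-t$ and $s\in S$. Let $D$ be $\partial_S$ followed by any $j$ further derivatives in $x_s$. In the Leibniz expansion of $DF_{ts}$, the polynomial factor absorbs at most $j$ derivatives. So $K$ is always differentiated in every period other than $t$, and the resulting derivative of $K$ omits $x_t$. It follows that

$$(v'\nabla_{x_t})^jDF_{ts}=j!\,(DK)[v].$$

The left side contains a derivative in $x_T$, and vanishes by (18). Thus $DK=0$. Since $s$ was arbitrary and $\partial_SK$ omits $x_t$, $\partial_SK$ is a polynomial.

If $|S|\le T-2$, choose distinct $s,t\notin S$ with $T\in S+t$. By (18), $(v'\nabla_{x_t})^j\partial_SF_{ts}=0$. This expression is $j!\,(\partial_SK)[v]$ plus polynomial multiples of derivatives of functions $\partial_{S+t}K$. The latter are polynomials by induction, so $\partial_SK$ is a polynomial.

Taking $S=\emptyset$ and using connectedness, $K$ agrees on $\mathcal X$ with one polynomial. Property (18), the identities (10) and any symmetry of $K$ extend to this polynomial on all of $\mathbb R^{Tp}$.

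*Step 2: $K$ vanishes.* If $h_T\ne0$, we can choose $x_T$ so that $\sum_th_tx_t=0$. The expression in (18) is therefore identically zero. By continuity, this holds for all $h$ with $\sum_th_t=0$.

In case (a), the vectors $x_t-x_1$ span $\mathbb R^p$ for almost every $x$, so $K=0$.

For the other cases, set $x_t=x_s+\epsilon v$ in $K[x_t-x_s]=0$, divide by $\epsilon^j$, and let $\epsilon\to0$. This shows that $K(x)=0$ whenever two of its arguments coincide.

In case (c), apply (10) with $S=[T]-\tau$ and every $y_s=x_\tau$. Only the term $K(x)$ remains, so $K=0$.

In case (b), apply (10) with $S=[T]$ and every $y_t=z$. This gives

$$K(x)=\sum_tK(x_1,\dots,x_{t-1},z,x_{t+1},\dots,x_T).$$

Setting $x_1=x_2$ and using symmetry, we obtain $0=2K(z,x_2,\dots,x_T)$. ∎

### A.5 Proof of Theorem 3.2

Here constants may depend on $p$, $T$, $q$ and the law of $X_i$. For $\theta\in\Theta$, let $\varepsilon^2=E|\rho(X_i)m_\theta(X_i)|^2$. We first show that

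$$\min_\omega E|b(X_i)-b_\omega(X_i)|\le C\varepsilon. \tag{19}$$

Under Assumption 3.1(i), this follows from Theorem 3.1 with $\mu$ uniform on $\mathcal X$.

Under Assumption 3.1(ii), let $B_z$ be the unit cube centred at $z\in\mathbb R^{Tp}$. Its uniform measure satisfies (7) with $\kappa\le C(1+|z|)$. On $B_z$ we have $|\phi(x)-\phi(z)|\le C(1+|z|)$. Theorem 3.1 and the lower bound on $f$ give a form $\omega(z)$ such that

$$\|b-b_{\omega(z)}\|_{L^2(B_z)}\le R(z),\qquad R(z)=Ce^{\phi(z)/2+C|z|}\varepsilon.$$

For $z\ne0$, let $N=\lceil2|z|\rceil$ and $z_l=lz/N$ for $0\le l\le N$. Then $R(z_l)\le R(z)$. Consecutive cubes $B_{z_l}$ and $B_{z_{l+1}}$ share a cube of side $1/2$, on which $b_{\omega(z_l)}-b_{\omega(z_{l+1})}$ has $L^2$ norm at most $2R(z)$.

This difference is a polynomial of degree less than $T$. Its norm on $B_z$ is therefore at most $C(1+|z|)^TR(z)$. Summing over $l$ and enlarging $C$,

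$$\|b-b_{\omega(0)}\|_{L^2(B_z)}\le Ce^{\phi(z)/2+C|z|}\varepsilon.$$

The upper bound on $f$ now gives

$$E|b(X_i)-b_{\omega(0)}(X_i)|\le C\varepsilon\sum_{z\in\mathbb Z^{Tp}}e^{-(\gamma-1/2)\phi(z)+C|z|}.$$

The series converges, which proves (19).

If (6) holds, then $E[c'b_\omega(X_i)]=0$ for all $\omega$, and (19) gives $|E[c'b(X_i)]|\le C|c|\varepsilon$.

Under Assumption 2.2, we claim that $E|b(X_i)|\le C\varepsilon$ on $\Theta$. Otherwise there are pairs in $\Theta$ with $E|b_l(X_i)|=1$ and $\varepsilon_l\to0$. By (19) and finite dimensionality, a subsequence of $b_l$ converges in mean to some $b_\omega\ne0$. Symmetry passes to this limit, and so does the condition $P_{[T]-\tau}b_l=0$ on a cube. As in Section A.3, this forces $\omega=0$, a contradiction.

In both cases, $\rho m_\theta\mapsto E[c'b(X_i)]$ is a well-defined linear functional that is bounded in mean square. The Riesz representation theorem gives (8). ∎

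### A.6 Proof of Theorem 3.3

Norms and inner products are those of $\mathcal H$. Let $\mathcal H_0$ be the closed subspace on which $m_\theta(X_i)=0$ almost surely. By separability, with probability one all these regression functions vanish at every sample point. The solutions of (9) are then orthogonal to $\mathcal H_0$. By (8), $E[c'b(X_i)]=0$ on $\mathcal H_0$. We may therefore replace $\mathcal H$ by $\mathcal H_0^\perp$ and $\theta_0$ by $(\bar a,\bar b)$.

Define the operator $D_i$ and the element $\ell_i\in\mathcal H$ by

$$D_i\theta=\rho(X_i)m_\theta(X_i),\qquad\langle\ell_i,\theta\rangle=c'b(X_i).$$

By Assumption 3.2, $D_i$ is uniformly bounded and $E\|\ell_i\|^2<\infty$. Let $\Phi=E[D_i^*D_i]$ and $\hat\Phi=E_n[D_i^*D_i]$. Since $D_i$ has rank at most $T-1$, the operator $\Phi$ is compact, and $\hat\Phi-\Phi=O_P(n^{-1/2})$ in Hilbert–Schmidt norm. By construction, $\Phi$ is injective.

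Put $\hat\eta=(\hat\Phi+\lambda/n)^{-1}E_n[\ell_i]$. The first-order condition of (9) gives $\hat w_i=D_i\hat\eta$ and

$$c'\hat\beta=E_n[c'\bar b(X_i)]+E_n[\hat w_i'U_i]-\frac\lambda n\langle\hat\eta,\theta_0\rangle. \tag{20}$$

Let $w_i=w(X_i)$ and $Z_n=\sqrt n\,E_n[D_i^*w_i-\ell_i]$. By (8), the summands have mean zero, and they have finite second moments. Expanding the square shows that $\hat\eta$ minimizes

$$J(\eta)=E_n|D_i\eta-w_i|^2+\frac\lambda n\|\eta\|^2+\frac2{\sqrt n}\langle Z_n,\eta\rangle.$$

For fixed $\eta$, $J(\eta)$ converges in probability to $E|D_i\eta-w_i|^2$. By the choice of $w$, this limit can be made arbitrarily small. Hence $J(\hat\eta)\le o_P(1)$. With $\zeta=\hat\eta/\sqrt n$, this reads

$$E_n|\hat w_i-w_i|^2+\lambda\|\zeta\|^2\le2|\langle Z_n,\zeta\rangle|+o_P(1). \tag{21}$$

Since $Z_n=O_P(1)$, it follows that $\|\zeta\|=O_P(1)$ and $E_n|\hat w_i|^2=O_P(1)$. Thus

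$$\langle\hat\Phi\zeta,\zeta\rangle=n^{-1}E_n|\hat w_i|^2=o_P(1),$$

and so $\langle\Phi\zeta,\zeta\rangle=o_P(1)$.

Let $\Pi_L$ project onto the first $L$ eigenvectors of $\Phi$. By injectivity, $\Pi_L\zeta=o_P(1)$ for each $L$. Also, $E\|(I-\Pi_L)Z_n\|^2$ does not depend on $n$ and tends to zero as $L\to\infty$. Therefore $\langle Z_n,\zeta\rangle=o_P(1)$, and (21) gives

$$\|\zeta\|=o_P(1),\qquad E_n|\hat w_i-w_i|^2=o_P(1).$$

The last term of (20) is thus $o_P(n^{-1/2})$. Conditionally on the regressors, $\sqrt n\,E_n[(\hat w_i-w_i)'U_i]$ has mean zero and variance at most $CE_n|\hat w_i-w_i|^2$. This proves the expansion, and the central limit theorem applies.

For the variance estimator, let $\delta=n^{-1/4}$. Then

$$\tilde\theta-\theta_0=(\hat\Phi+\delta)^{-1}\big(E_n[D_i^*U_i]-\delta\theta_0\big)=-\delta(\Phi+\delta)^{-1}\theta_0+O_P(n^{-1/4}).$$

This is $o_P(1)$, because $\Phi$ is injective. Hence $\max_i|\tilde U_i-U_i|=o_P(1)$ and $E_n|\tilde b(X_i)-\bar b(X_i)|^2=o_P(1)$. Conditioning on the regressors also gives $E_n[\{(\hat w_i-w_i)'U_i\}^2]=o_P(1)$. The estimated influence values therefore converge to the true ones in empirical mean square, and the law of large numbers completes the proof. ∎

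### A.7 Proof of Theorem 4.1

By the Riesz representation theorem, $V_k$ is the supremum of $(E[c'b])^2$ over admissible pairs with $E|m|^2\le1$.

*Upper bound.* For $\xi\sim N(0,I_p)$,

$$\operatorname{Var}(\xi'A\xi+v'\xi)=2|A|^2+|v|^2,\qquad E|\xi|^4\le3p^2.$$

Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives $E[g^4]\le81(E[g^2])^2$ for polynomials of degree at most two. By the Cauchy–Schwarz inequality, (7) holds with $\kappa=16$ for every $p$. Since $E[b_\omega]=0$, Theorem 3.1 gives $V_k\le Cp^k$.

*Lower bound.* View $X$ as the $T\times p$ matrix with rows $x_t'$. Take $a=0$ and

$$b=(I_p-X'X/p)^kc.$$

This is a polynomial of degree $k$ in $X'X=\sum_tx_tx_t'$. It is therefore symmetric in the periods and has order $k$. With $G=I_T-XX'/p$,

$$Xb=G^kXc,\qquad b-c=-\frac1pX'\sum_{l=0}^{k-1}G^lXc.$$

Each entry of $G$ is an average of $p$ independent centred variables with finite moments of all orders. Hence $\sqrt p\,|G|$, $|Xc|$ and $|X|/\sqrt p$ have moments of every order that are bounded uniformly in $p$. By Hölder's inequality, $E|Xb|^2\le Cp^{-k}$ and $E|b-c|^2\le C/p$.

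For $p$ above a threshold depending only on $T$, we thus have

$$E[c'b]\ge\tfrac12,\qquad E|b|^2\le4,\qquad E|Xb|^2\le C_0p^{-k}. \tag{22}$$

For smaller $p$, the choice $b=c$ satisfies (22) after enlarging $C_0$. Since $|m|^2\le2T|Xb|^2$, we conclude that $V_k\ge C^{-1}p^k$.

*Arbitrary estimators.* Consider the two structures $\beta_i=\pm\delta b(X_i)$, with standard normal intercepts and

$$\delta=\min\Big\{\tfrac12,\ \sqrt{p^k/(4C_0n)}\Big\}.$$

Both have $E|\beta_i|^2\le1$, and their values of $c'\beta$ differ by at least $\delta$. The Kullback–Leibler divergence between the two laws of the sample is $2n\delta^2E|Xb|^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any estimator therefore errs by at least $\delta/2$, with probability at least $1/4$, under one of them. ∎
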